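# Lower Bounds for Gap-Descent Interior-Point Methods for Nonlinear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a scaled Lipschitz condition with constant $M\ge1$, the long-step method of Zhao and Han solves a monotone complementarity problem in $O[nM\log(\mu^0/\varepsilon)]$ iterations. We show that, for a fixed wide neighborhood and large $nM$, this bound cannot be improved by any method whose iterates stay in the neighborhood and whose steps do not increase the duality gap to first order. On linear problems, such methods achieve $O[\sqrt n\log(\mu^0/\varepsilon)]$. If a relative first-order increase $\gamma\le1$ is allowed, the least possible number of steps has worst-case order $\min\{nM,\sqrt{nM/\gamma}\}\log(1/\varepsilon)$ as $\varepsilon\to0$. For the long-step method itself, a quadratic mapping attains the bound even under the 1-norm form of the condition. Without the condition, the method needs $O(1/\varepsilon)$ iterations on a $P_*(\tau)$-mapping with locally Lipschitz Jacobian, and the exponent cannot be lowered for any $\tau>0$.

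**Key Words.** Interior-point algorithms, nonlinear complementarity problems, lower complexity bounds, scaled Lipschitz condition, $P_*$-mappings.

## 1. Introduction

Given a continuously differentiable mapping $F$, the complementarity problem (CP) asks for $x\in R^n$ such that

$$x\ge0,\qquad u=F(x)\ge0,\qquad x^Tu=0.$$

Path-following methods reduce the duality gap $g(x)=x^TF(x)$ while keeping the products $x_iu_i$ comparable to their mean $\mu$. For monotone linear CPs, $O[\sqrt n\log(\mu^0/\varepsilon)]$ iterations suffice to reach $\mu\le\varepsilon$ (Ref. 1). For nonlinear problems, polynomial bounds usually rest on some form of Zhu's scaled Lipschitz condition, or SLC (Refs. 2–4).

Zhao and Han (Ref. 5) extended the long-step method of Sun and Zhao (Ref. 4) to mappings with $P_*(\tau)$ Jacobians. Under an SLC with constant $M$, they obtained the bound

$$O[n(\tau+2)\max\{1,M\}\log(\mu^0/\varepsilon)]. \tag{1}$$

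They also asked how the SLC can be relaxed, and gave a second method that avoids it by solving a nonlinear system at each iteration. The linear theory suggests that better centering parameters or search directions should replace $n$ by $\sqrt n$ in (1). We show that, within a large class of methods, they do not.

The earlier lower bounds known to us concern linear problems. Todd and Ye (Ref. 6) proved that long-step methods can need $\Omega(n^{1/3})$ iterations. Deza et al. (Ref. 7) constructed central paths with nearly $\sqrt n$ sharp turns. Allamigeon et al. (Refs. 8, 9) ruled out strongly polynomial bounds for wide classes of path-following methods. None of these results involves $M$. Closest in spirit is the theorem of Monteiro and Wright (Ref. 10) that Newton-type methods cannot converge superlinearly on a monotone linear CP without a strictly complementary solution. Our examples combine such degeneracy with the familiar difficulty of following a curved surface by straight steps, as in the Maratos effect (Ref. 11).

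In Section 3, we consider all sequences in the wide neighborhood whose steps are nonascent directions of $g$. For large $nM$, we construct a smooth strongly convex function whose gradient forces every such sequence to take $\Omega[nM\log(1/\varepsilon)]$ steps as $\varepsilon\to0$. We also determine, up to a factor depending only on the neighborhood, how much is gained by allowing ascent directions.

That construction exploits the infinity norm in the SLC of Ref. 5. In Section 4, we show that the long-step method attains its bound under the stronger 1-norm condition as well. Section 5 finds the worst-case exponent of that method for $\tau>0$ when the SLC is replaced by local Lipschitz continuity of $F'$. The examples of Sections 3 and 4 are monotone, so we make no claim about the factor $\tau+2$ in (1).

We write $X$ for the diagonal matrix of a vector $x$, and $e$ for a vector of ones. The symbol $\|\cdot\|$ denotes the Euclidean norm and the operator norms it induces. A superscript $+$ marks a quantity at the next iterate.

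## 2. Problem Statement

Let $\mu(x)=g(x)/n$ and fix $\beta\in(0,1)$. The strictly feasible set and the wide neighborhood are

$$S^0=\{x>0:F(x)>0\},\qquad \mathcal N(\beta)=\{x\in S^0:XF(x)\ge\beta\mu(x)e\}.$$

If $F$ is continuous and monotone on $R^n_+$ and $S^0\ne\emptyset$, then for each $\mu>0$ there is a unique $x(\mu)\in S^0$ with $XF(x)=\mu e$ (Ref. 12). These points form the central path. Put

$$R(x,h)=F(x+h)-F(x)-F'(x)h.$$

The following two conditions are taken from Ref. 5.

**Condition 2.1 (SLC).** For all $x>0$ and all $h$ with $\|X^{-1}h\|\le1$,
$$\|XR(x,h)\|_\infty\le M|h^TF'(x)h|.$$

**Condition 2.2.** $F$ is a $P_*(\tau)$-mapping. That is, for all $x,x'\in R^n$, the products $\pi_i=(x_i-x_i')(F_i(x)-F_i(x'))$ satisfy
$$\sum_i\pi_i+\tau\sum_{\pi_i>0}\pi_i\ge0.$$

The Newton direction at $x\in S^0$ with centering parameter $\lambda$ solves

$$U\Delta x+XF'(x)\Delta x=\lambda\mu e-Xu. \tag{2}$$

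The *long-step method* (Algorithm 3.1 of Ref. 5) fixes $\lambda\in(0,1)$ and starts in $\mathcal N(\beta)$. It moves to the point $x+\theta\Delta x\in\mathcal N(\beta)$, $\theta\in[0,1]$, with the least gap. We study a much larger class.

**Definition 2.1.** Let $\gamma\in[0,1]$. A finite or infinite sequence $\{x^k\}\subset\mathcal N(\beta)$ is a *$\gamma$-sequence* if each step satisfies

$$\nabla g(x^k)^T(x^{k+1}-x^k)\le\gamma g(x^k). \tag{3}$$

A $0$-sequence is called a *descent sequence*.

**Remark 2.1.** Summing the equations (2) gives $\nabla g(x)^T\Delta x=(\lambda-1)g(x)$. Hence Newton steps with arbitrary $\lambda_k\le1$ and $\theta_k\ge0$ form a descent sequence, as long as the iterates lie in $\mathcal N(\beta)$. This covers the long-step method, the short-step method of Ref. 1, and predictor-corrector schemes such as that of Ref. 13. Steps with $\lambda_k\le1+\gamma$ and $\theta_k\in[0,1]$ form a $\gamma$-sequence.

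The definition does not restrict how a step is computed. The gap itself need not decrease, and the segment between two iterates need not be feasible.

The next lemma is used in Sections 3 and 5.

**Lemma 2.1.** Let $p>0$, $\eta\ge0$ and $A\ge\max\{4(1+\eta),2p\}$. Suppose that positive numbers $g,g^+,r,r^+$ satisfy
$$g^+/g\le1+\eta-A(1-r^+/r)^2.$$
Then $V=g/r^p$ and $V^+=g^+/(r^+)^p$ satisfy
$$\log(V^+/V)\le\eta+p^2/(2A).$$

**Proof.** Let $d=1-r^+/r$. Since $g^+>0$, we have $Ad^2<1+\eta$, so $|d|<1/2$. On this interval, $-\log(1-d)\le d+d^2$. Therefore
$$\log(V^+/V)\le\eta-Ad^2+p(d+d^2)\le\eta+pd-Ad^2/2\le\eta+p^2/(2A).\qquad\square$$

## 3. Descent Methods and Their Complexity under SLC

The idea is to make the gap strongly concave in a block of variables $y$ that must tend to zero. A descent step that moves $y$ appreciably then lowers the gap too much for the new point to remain feasible.

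Let $n\ge2$ and $m=\lfloor n/2\rfloor$. Write $x=(y,z)\in R^{n-m}\times R^m$ and $x^*=(0,e)$. Fix once and for all a $C^\infty$ function $\omega$ with $\omega(t)=t$ for $|t|\le1/2$ and $\omega(t)=0$ for $|t|\ge1$. For $K,\rho>0$, define

$$Q(y)=\rho^2\omega(\|y\|^2/\rho^2),\qquad E(z)=\sum_{i=1}^m\rho\,\omega((z_i-1)/\rho),$$

$$f(x)=\|x-x^*\|^2/2-KQ(y)E(z),\qquad F=\nabla f. \tag{4}$$

**Lemma 3.1.** There is an absolute constant $C_0$ with the following property. For any $M>0$, $K=M/C_0$ and sufficiently small $\rho$, the mapping (4) satisfies Condition 2.1, and all eigenvalues of $F'(x)$ lie in $[1/2,3/2]$ for every $x\in R^n$.

**Proof.** Take $\rho\le1/n$. With constants independent of the dimension, the $j$th derivative of $Q$ has norm $O(\rho^{2-j})$ for $0\le j\le3$. Likewise, $|E|=O(n\rho)$, $\|E'\|=O(\sqrt n)$ and $\|E''\|=O(1/\rho)$. The product rule gives an absolute constant $c$ such that

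$$\|(QE)''\|\le cn\rho,\qquad \|(\partial_{y_j}(QE))''\|\le cn,\qquad \|(\partial_{z_i}(QE))''\|\le c.$$

For the last bound, note that $\partial_{z_i}(QE)=Q(y)\omega'((z_i-1)/\rho)$. The assertion on eigenvalues follows when $Kcn\rho\le1/2$.

Now let $\varphi$ be any $C^2$ function with $\|\varphi''\|\le L$ that vanishes whenever $x_k\ge b$, where $b>0$. We claim that, if $x_k>0$ and $x_k+h_k\ge0$, then

$$x_k|\varphi(x+h)-\varphi(x)-\varphi'(x)h|\le bL\|h\|^2. \tag{5}$$

For $x_k\le2b$, this is Taylor's theorem. For $x_k>2b$, the remainder equals $\varphi(x+h)$, which vanishes unless $|h_k|>x_k/2$. Expansion from the hyperplane $x_k=b$ gives $|\varphi(x+h)|\le Lb^2/2$. Thus a nonzero left side of (5) is at most $bLx_k^2/4\le bLh_k^2$.

Apply (5) to $\partial_{y_j}(QE)$ with $b=\rho$, and to $\partial_{z_i}(QE)$ with $b=2$. For $\|X^{-1}h\|\le1$, we obtain
$$\|XR(x,h)\|_\infty\le2cK\|h\|^2\le4cK\,h^TF'(x)h.$$
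So $C_0=4c$ suffices. $\square$

Fix such $K$ and $\rho$. Since $F(x^*)=0$ and $F$ is strongly monotone, $x^*$ is the unique solution of the CP. Also, $3e\in S^0$. Put

$$P=mK,\qquad r=\|y\|,\qquad \bar g=\min\{\rho^2/8,\ 1/(108P^3)\}.$$

**Lemma 3.2.** Let $P\ge4$. Suppose that $x,x^+\in\mathcal N(\beta)$ have gaps $g,g^+\le\bar g$ and that the step from $x$ to $x^+$ satisfies (3). Then

$$\beta g/2\le r^2\le2g, \tag{6}$$

and the same holds at $x^+$. Moreover,

$$g^+/g\le1+\gamma+1/P-(\beta P/4)(1-r^+/r)^2. \tag{7}$$

**Proof.** Write $F(x)=(u_y,u_z)$. Strong monotonicity gives

$$g=(x-x^*)^TF(x)+e^Tu_z\ge\|x-x^*\|^2/2+e^Tu_z. \tag{8}$$

Hence $r^2\le2g$ and $\|x-x^*\|\le\rho/2$. In this ball, $\omega$ acts as the identity. With $\zeta=z-e$ and $\chi=e^T\zeta$, we therefore have

$$u_y=(1-2K\chi)y,\qquad u_z=\zeta-Kr^2e,$$

$$g=\chi+\|\zeta\|^2-(P-1+3K\chi)r^2. \tag{9}$$

Feasibility implies $\zeta\ge0$. By (8),
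$$\|\zeta\|\le\chi=e^Tu_z+Pr^2\le3Pg.$$
Also, $r^2\ge y^Tu_y\ge(n-m)\beta\mu\ge\beta g/2$, which proves (6). All of these statements hold at $x^+$ too.

Let $a=y^+-y$ and $b=z^+-z$. Expanding the polynomial (9) gives the identity

$$g^+-g-\nabla g(x)^T(x^+-x)=\|b\|^2-(P-1+3K\chi^+)\|a\|^2-6K(\chi^+-\chi)y^Ta.$$

The last term is at most $\|a\|^2+9K^2r^2(\chi^+-\chi)^2$, and $9K^2r^2\le18P^2\bar g\le1$. Since $\zeta,\zeta^+\ge0$, both $\|b\|^2$ and $(\chi^+-\chi)^2$ are at most $\chi^2+(\chi^+)^2$. Using (3), we find

$$\begin{aligned}
g^+&\le(1+\gamma)g-(P-2)\|a\|^2+18P^2\,(g^2+(g^+)^2)\\
&\le(1+\gamma)g-(P/2)\|a\|^2+(g+g^+)/(6P).
\end{aligned}$$

In particular, $g^+\le5g$, so the last term is at most $g/P$. Finally, by (6),
$$\|a\|^2\ge(r-r^+)^2\ge(\beta g/2)(1-r^+/r)^2,$$
and (7) follows. $\square$

We can now prove the main result.

**Theorem 3.1.** There is an absolute constant $C$ such that the following holds whenever $n\ge2$, $M>0$, $\beta\in(0,1)$ and $\beta nM\ge C$. Let $F$ be the mapping of Lemma 3.1 and let $\gamma\in[0,1]$. Every $\gamma$-sequence whose gaps are all at most $\bar g$ satisfies

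$$\log\frac{\mu^0}{\mu^k}\le2\log\frac4\beta+Ck\max\left\{\frac1{\beta nM},\sqrt{\frac{\gamma}{\beta nM}}\right\}. \tag{10}$$

In particular, such a descent sequence reaches $\mu^k\le\varepsilon$ only if
$$k\ge(\beta nM/C)\,[\log(\mu^0/\varepsilon)-2\log(4/\beta)].$$

**Proof.** Let $A=\beta P/4$. Since $m\ge n/3$, we have $A\ge\beta nM/(12C_0)$, so $A\ge12$ when $C$ is large enough. Set
$$\eta=\gamma+1/A,\qquad p=\max\{4,\sqrt{\gamma A}\}.$$
By (7), Lemma 2.1 applies to every step. Hence $\log(g/r^p)$ increases by at most $\eta+p^2/(2A)\le2p^2/A$ per step.

On the other hand,
$$\log(g/r^p)=(1-p/2)\log g+(p/2)\log(g/r^2),$$
and $g/r^2\in[1/2,2/\beta]$ by (6). Summing over $k$ steps yields
$$(p/2-1)\log(\mu^0/\mu^k)\le(p/2)\log(4/\beta)+2kp^2/A.$$
Since $p/2-1\ge p/4$, we obtain
$$\log(\mu^0/\mu^k)\le2\log(4/\beta)+8kp/A.$$
This gives (10) for a suitable $C$. $\square$

**Remark 3.1.** The mapping does not depend on $\varepsilon$, $\gamma$ or the method. Any $\gamma$-sequence with $\mu^k\to0$ eventually has all its gaps below $\bar g$. Thus (10) limits the asymptotic rate from every starting point.

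For $\gamma=0$, $M\ge1$ and fixed $\beta\le1/16$, the bound (1) shows that Theorem 3.1 is sharp. The next result shows that it is sharp for every $\gamma$, up to a factor depending on $\beta$.

**Theorem 3.2.** Let $F$ be monotone on $R^n_+$, let $S^0\ne\emptyset$, and let Condition 2.1 hold with $M\ge1$. For $\gamma\in[0,1]$, put
$$\delta=\tfrac14\max\left\{1/(nM),\sqrt{\gamma/(nM)}\right\}.$$
Then, for any $\mu^0>0$, the central points $x((1-\delta)^{2k}\mu^0)$, $k\ge0$, form a $\gamma$-sequence.

**Proof.** Let $x=x(\mu)$ and $x^+$ be consecutive points. Put $h=x^+-x$, $v=F(x^+)-F(x)$ and $\xi_i=x_i^+/x_i$. The central path equations give
$$h_iv_i=\mu\left[\delta^2-(\xi_i-1+\delta)^2/\xi_i\right].$$
By monotonicity,

$$0\le h^Tv\le\delta^2g(x),\qquad(\xi_i-1+\delta)^2\le n\delta^2\xi_i\le\xi_i/16. \tag{11}$$

Since $\delta\le1/4$, the second relation forces $\xi_i\ge1/2$. Hence $x+th\ge x/2$ for $t\in[0,1]$.

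Let $\varphi(t)=x^TF(x+th)$. Define $\Psi$ by $\Psi''(t)=h^TF'(x+th)h\ge0$ and $\Psi(0)=\Psi'(0)=0$. For $t\in(0,1)$ and small $s$, Condition 2.1 at $x+th$ gives
$$|\varphi(t+s)+\varphi(t-s)-2\varphi(t)|\le4nMs^2\Psi''(t).$$
So the $C^1$ function $\varphi+4nM\Psi$ has a nonnegative lower second symmetric derivative. It is therefore convex, by Schwarz's classical theorem. It follows that
$$x^TR(x,h)=\varphi(1)-\varphi(0)-\varphi'(0)\ge-4nM\Psi(1)\ge-4nM\,h^Tv.$$
Together with (11), this yields
$$\nabla g(x)^Th=g(x^+)-g(x)-h^Tv-x^TR(x,h)\le(4nM\delta^2-\delta)g(x).$$
The choice of $\delta$ ensures that $4nM\delta^2\le\delta+\gamma$. $\square$

**Remark 3.2.** Fix $\beta$, and let $M\ge1$ with $\beta nM\ge C$. By the two theorems, the length of a shortest $\gamma$-sequence from a central point, with gaps staying below the initial gap, has worst-case order
$$\min\{nM,\sqrt{nM/\gamma}\}\log(1/\varepsilon)$$
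as $\varepsilon\to0$, over monotone mappings satisfying the SLC. Theorem 3.2 is an existence statement. We do not claim that one Newton step per point suffices to follow the sequence.

**Remark 3.3.** Suppose that the SLC is stated in the $p$-norm. Since $\|\cdot\|_p\le n^{1/p}\|\cdot\|_\infty$, Theorem 3.1 holds with $n^{1-1/p}M$ in place of $nM$. For $p\ge2$ and $\gamma=0$, Hölder's inequality gives the same replacement in Theorem 3.2. Under the Euclidean SLC, the exact order for descent sequences is thus $\sqrt nM\log(1/\varepsilon)$.

## 4. Long-Step Algorithm under the 1-Norm SLC

Under the 1-norm SLC, Remark 3.3 no longer supplies a factor $n$. We now show that this factor persists when $\lambda$ is fixed, whatever steplengths are used.

Let $n\ge2$ and $M\ge2$. Put

$$\bar x=(x_2+\dots+x_n)/(n-1),\qquad s=x_1+\bar x,\qquad t=M(x_1-\bar x),$$

$$\Phi_1=s^2-t^2/2,\qquad\Phi_2=(1+s)t-s^2,$$

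and define the quadratic mapping

$$F_1=\Phi_1+M\Phi_2,\qquad F_i=(\Phi_1-M\Phi_2)/(n-1)\quad(i\ge2). \tag{12}$$

For a step $h$, let $a$ and $b$ be the increments of $s$ and $t$. The Taylor remainders of $\Phi_1$ and $\Phi_2$ are
$$r_1=a^2-b^2/2,\qquad r_2=ab-a^2.$$

**Lemma 4.1.** The mapping (12) is monotone on $R^n_+$, and $S^0\neq\emptyset$. For all $x\ge0$ and $h\in R^n$,
$$\|XR(x,h)\|_1\le M\,h^TF'(x)h.$$

**Proof.** Let $D=a^2+(a-b)^2$. Direct calculation gives $h^TF'(x)h=b^2+sD\ge0$. Since $|r_1|\le D$ and $|r_2|\le D/2$,
$$\|XR(x,h)\|_1\le s(|r_1|+M|r_2|)\le(1+M/2)sD\le MsD.$$
A point with $x_2=\dots=x_n$, small $s>0$ and $\Phi_2=0$ is strictly feasible. $\square$

The gap is

$$g=s\Phi_1+t\Phi_2=t^2+s^3/2+s(s-t)^2/2. \tag{13}$$

Let $w=x_1u_1/\mu$. The next lemma shows that each step loses a quantity of order $nM\theta^2$ from $w$.

**Lemma 4.2.** Let $\lambda\in(0,1)$ and $A=nM/200\ge1$. Let $x\in S^0$ satisfy $s\le(1-\lambda)/100$ and $w\le1$. Suppose that $x^+=x+\theta\Delta x\in S^0$, where $\Delta x$ solves (2) and $\theta\in[0,1]$. Put $\sigma=(1-\lambda)\theta$. Then $s^+\le s$, $\mu^+\ge(1-\sigma)\mu$, and

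$$x_1^+u_1^+\le[(1-\theta)w+\theta\lambda-A\sigma^2]\mu. \tag{14}$$

**Proof.** At any strictly feasible point with $s\le0.01$, we have $M|\Phi_2|<\Phi_1\le s^2$. Hence

$$0<t<3s^2/2,\qquad s/2\le x_1\le s,\qquad0<u_1<2s^2. \tag{15}$$

Regard $g$ and $\pi=x_1u_1$ as functions of $(s,t)$, with subscripts denoting partial derivatives. By (13) and (15),
$$|g-s^3|\le s^4,\qquad|g_s-3s^2|\le3s^3,\qquad|g_t|\le3s^2,$$
and
$$|\pi_s|=|u_1/2+x_1(2s+M(t-2s))|\le3Msx_1,$$
$$\pi_t=u_1/(2M)+x_1(M(1+s)-t)\ge Mx_1.$$

For $h=\theta\Delta x$, the first equation of (2) and the sum of all its equations read
$$\pi_sa+\pi_tb=\theta(\lambda-w)\mu,\qquad g_sa+g_tb=-\sigma g.$$
Since $\mu\le s^3$ and $Mx_1\ge s$, the first of these gives
$$|b|\le3s|a|+\theta s^2\le0.03|a|+0.01\sigma s.$$
The second then gives
$$|a+\sigma s/3|\le s|a|+|b|+\sigma s^2/3\le0.04|a|+0.014\sigma s.$$
It follows that

$$-0.37\sigma s\le a\le-0.3\sigma s,\qquad|b|\le|a|/10. \tag{16}$$

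Thus $0.6s\le s^+\le s$, and (15) holds at $x^+$. Moreover, $r_1\in[0.99a^2,a^2]$ and $r_2\in[-1.1a^2,-0.9a^2]$. Since $0<t^+\le0.015s^+$,
$$g^+=(1-\sigma)g+h^TF'(x)h+s^+r_1+t^+r_2\ge(1-\sigma)g.$$

It remains to estimate
$$x_1^+u_1^+=[(1-\theta)w+\theta\lambda]\mu+h_1(F'(x)h)_1+x_1^+(r_1+Mr_2).$$
By (15) and (16), $\xi=h_1/x_1=(a+b/M)/(2x_1)$ lies in $[-\sigma,0]$. Using (2) and $w\le1$, we get
$$h_1(F'(x)h)_1=\xi[\theta(\lambda-w)-\xi w]\mu\le\sigma^2\mu.$$
Since $n\mu\le1.01s^3$, we also have
$$x_1^+(r_1+Mr_2)\le-(0.3s)(0.4M)(0.3\sigma s)^2\le-nM\sigma^2\mu/100.$$
These two estimates prove (14). $\square$

**Theorem 4.1.** Let $n\ge2$, $M\ge2$, $nM\ge800$ and $\lambda\in(0,1)$. Let $x^0$ be a central point of (12) with $2n\mu^0\le[(1-\lambda)/100]^3$. Take Newton steps (2) with any steplengths $\theta_k\in[0,1]$ that keep the iterates in $S^0$. Then, for all $k$,

$$\log\frac{\mu^0}{\mu^k}\le\frac{1-\lambda}{\lambda}+\frac{400\lambda k}{(1-\lambda)nM}. \tag{17}$$

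**Proof.** By (13), $s^0\le(1-\lambda)/100$. Also $w^0=1$. Whenever Lemma 4.2 applies, it gives
$$0<w^+\le\frac{(1-\theta)w+\theta\lambda-A\sigma^2}{1-\sigma}\le1.$$
So the lemma applies at every step, by induction. Positivity of $w^+$ implies $A\sigma^2<1$, and hence $\sigma<1/2$.

Put $\eta=\lambda/(1-\lambda)$, so that $\theta\lambda=\eta\sigma$. Since $2\eta\sigma-A\sigma^2\le\eta^2/A$,
$$w^+\le w+\frac{\eta\sigma-A\sigma^2}{1-\sigma}\le w-\frac{\eta\sigma}{1-\sigma}+\frac{2\eta^2}A.$$
Furthermore, $\log(\mu/\mu^+)\le-\log(1-\sigma)\le\sigma/(1-\sigma)$. Summation gives
$$0<w^k\le1-\eta\log(\mu^0/\mu^k)+2k\eta^2/A,$$
which implies (17). $\square$

**Remark 4.1.** For $\tau=0$, $M\ge1$ and $\lambda\le2\beta\le1/8$, Theorem 3.1 of Ref. 5 implies $\mu^{k+1}\le[1-\lambda/(4nM)]\mu^k$. Under the hypotheses of Theorem 4.1, the long-step method therefore takes $\Theta[(nM/\lambda)\log(\mu^0/\varepsilon)]$ iterations whenever $\log(\mu^0/\varepsilon)\ge2/\lambda$. The implied constants are absolute, so the dependence on $\lambda$ is sharp as well.

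## 5. Rate of Convergence without SLC

We first show that the long-step method still converges under ordinary smoothness.

**Theorem 5.1.** Suppose that Condition 2.2 holds and that $F'$ is locally Lipschitz on $R^n$. For any $\beta,\lambda\in(0,1)$ and $x^0\in\mathcal N(\beta)$, the long-step method satisfies $\mu^k=O(1/k)$. The constant depends on $F$, $x^0$, $\beta$ and $\lambda$.

**Proof.** For feasible $x$, we have $(x_i-x_i^0)(u_i-u_i^0)\le x_iu_i+x_i^0u_i^0$. Condition 2.2 then gives
$$x^Tu^0\le(1+\tau)(g(x)+g(x^0)).$$
Since the gaps do not increase, the iterates are bounded.

By Proposition 2.1 and Lemmas 3.1 and 3.2 of Ref. 5, system (2) has a unique solution. With $v=(XU)^{-1/2}(\lambda\mu e-Xu)$, this solution satisfies
$$\|\Delta XF'(x)\Delta x\|\le(\tau+2)\|v\|^2/4,\qquad\|(X^{-1}U)^{1/2}\Delta x\|^2\le(\tau+2)\|v\|^2/2.$$
In $\mathcal N(\beta)$, we have $\|v\|^2\le n\mu(1+1/\beta)$. Hence $\|X^{-1}\Delta x\|$ and $\|\Delta x\|$ are bounded along the iterates.

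It follows that there are $\theta_0\in(0,1]$ and $C_1>0$ such that, for $\theta\le\theta_0$, the point $x(\theta)=x+\theta\Delta x$ is positive and
$$X(\theta)F(x(\theta))=(1-\theta)Xu+\theta\lambda\mu e+T,\qquad\|T\|_\infty\le C_1\theta^2.$$
Take $\theta=c\mu$, where
$$c=\min\{\theta_0/\mu^0,\ (1-\beta)\lambda/(2C_1),\ (1-\lambda)/(2C_1)\}.$$
Then $2\|T\|_\infty\le(1-\beta)\lambda\theta\mu$, so $x(\theta)\in\mathcal N(\beta)$. Also, $\mu(x(\theta))\le\mu-c(1-\lambda)\mu^2/2$. The line search does at least as well, and therefore
$$1/\mu^{k+1}\ge1/\mu^k+c(1-\lambda)/2.\qquad\square$$

For the lower bound, let $n=2$ and $s=x_1$. Consider

$$F(x)=(s^{q-1}-\kappa G,\ G),\qquad G=x_2-1-H(s), \tag{18}$$

in the following two cases:

(a) $\kappa=0$, $q=4$ and $H(s)=s^2$;

(b) $\kappa=1$, $q\ge4$ is even, $\tau>0$, and $H(s)=(1+\tau/2)s+(\tau/2)(\sqrt{1+s^2}-1)$.

**Theorem 5.2.** The mapping (18) is real analytic and has $S^0\neq\emptyset$. It is monotone in case (a) and a $P_*(\tau)$-mapping in case (b). For every $\beta\in(0,1)$ and every descent sequence with $\mu^k\to0$, there is $c>0$ such that
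$$\mu^k\ge c\,k^{-q/(q-2)}\qquad\text{for all }k\ge1.$$

**Proof.** In case (a), $h^TF'(x)h=2s^2h_1^2+(h_2-sh_1)^2\ge0$.

In case (b), let $\Delta$ denote differences between two points. Since $1<H'<1+\tau$, we have $\Delta H=\nu\Delta s$ for some $\nu\in[1,1+\tau]$. Then
$$\nu\,\Delta x_1\Delta F_1+\Delta x_2\Delta F_2=\nu\,\Delta s\,\Delta(s^{q-1})+(\Delta G)^2\ge0,$$
which implies Condition 2.2. In both cases, the points with $s>0$ and $0<G<s^{q-1}$ are strictly feasible.

The gap is $g=s^q+\ell G$, where $\ell=x_2-\kappa s$ is linear. On $S^0$, we have $\ell=1+H(s)-\kappa s+G\ge1$ and $x_1u_1\le s^q$. Thus, in $\mathcal N(\beta)$,

$$\beta g/2\le s^q\le g,\qquad0<G\le g. \tag{19}$$

After discarding finitely many terms, we may assume that all gaps are as small as needed. Below, $c_i$ and $C_i$ are positive constants independent of $k$.

Consider one step, let $\Delta$ denote differences across it, and put $a=s^+-s$. For a function $\varphi$, write $\mathcal R\varphi=\varphi(x^+)-\varphi(x)-\varphi'(x)(x^+-x)$. Then
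$$\mathcal Rg=\mathcal R(s^q)+\Delta\ell\,\Delta G-\ell\,\mathcal RH.$$
Since $H''>0$ on $[0,1]$, we have $\ell\,\mathcal RH\ge3c_1a^2$. Since $q\ge4$ and $s,s^+$ are small, $\mathcal R(s^q)\le c_1a^2$. Since $|\Delta\ell|\le C_2|a|+|\Delta G|$, we have $\Delta\ell\,\Delta G\le c_1a^2+C_3(\Delta G)^2$. By (19) and (3) with $\gamma=0$,
$$g^+\le g-c_1a^2+C_3(g^2+(g^+)^2).$$

For small gaps, this gives $g^+\le2g$, so the last term is at most $5C_3g^2$. Set $A=c_1s^2/g$. By (19), $A\ge(c_1\beta/2)s^{2-q}$, which is large. For small $s$, we also have $5C_3g\le1/A$. Hence
$$g^+/g\le1+1/A-A(1-s^+/s)^2.$$

Apply Lemma 2.1 with $r=s$, $p=q+1$ and $\eta=1/A$. By (19), $V=g/s^{q+1}$ lies between $1/s$ and $2/(\beta s)$. Therefore
$$\log(V^+/V)\le C_4V^{2-q}.$$
Since $V\ge1$, it follows that $(V^+)^{q-2}\le V^{q-2}+C_5$. Thus $V^{q-2}=O(k)$ at the $k$th iterate, and the result follows from $g\ge s^q\ge V^{-q}$. $\square$

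**Remark 5.1.** By case (a), the long-step method needs $\Omega(\varepsilon^{-1/2})$ iterations on the monotone mapping $(x_1^3,\ x_2-1-x_1^2)$. By case (b), it needs $\Omega(\varepsilon^{-1+2/q})$ iterations on a $P_*(\tau)$-mapping, where $q$ can be arbitrarily large. Hence the exponent in Theorem 5.1 is best possible for every $\tau>0$. For $\tau=0$, our results place it only between $1/2$ and $1$.

The second method of Ref. 5 takes $O[\log(1/\varepsilon)]$ iterations on these problems, provided its nonlinear subproblems are solved to the required accuracy. Theorem 5.2 shows that infinitely many of its steps must be ascent directions of the gap.

## References

1. Kojima, M., Mizuno, S., and Yoshise, A., *A Polynomial-Time Algorithm for a Class of Linear Complementarity Problems*, Mathematical Programming, Vol. 44, pp. 1–26, 1989.

2. Zhu, J., *A Path-Following Algorithm for a Class of Convex Programming Problems*, Zeitschrift für Operations Research, Vol. 36, pp. 359–377, 1992.

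3. Potra, F. A., and Ye, Y., *Interior-Point Methods for Nonlinear Complementarity Problems*, Journal of Optimization Theory and Applications, Vol. 88, pp. 617–642, 1996.

4. Sun, J., and Zhao, G., *Global Linear and Local Quadratic Convergence of a Long-Step Adaptive-Mode Interior Point Method for Some Monotone Variational Inequality Problems*, SIAM Journal on Optimization, Vol. 8, pp. 123–139, 1998.

5. Zhao, Y. B., and Han, J. Y., *Two Interior-Point Methods for Nonlinear $P_*(\tau)$-Complementarity Problems*, Journal of Optimization Theory and Applications, Vol. 102, pp. 659–679, 1999.

6. Todd, M. J., and Ye, Y., *A Lower Bound on the Number of Iterations of Long-Step Primal-Dual Linear Programming Algorithms*, Annals of Operations Research, Vol. 62, pp. 233–252, 1996.

7. Deza, A., Nematollahi, E., and Terlaky, T., *How Good Are Interior Point Methods? Klee–Minty Cubes Tighten Iteration-Complexity Bounds*, Mathematical Programming, Vol. 113, pp. 1–14, 2008.

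8. Allamigeon, X., Benchimol, P., Gaubert, S., and Joswig, M., *Log-Barrier Interior Point Methods Are Not Strongly Polynomial*, SIAM Journal on Applied Algebra and Geometry, Vol. 2, pp. 140–178, 2018.

9. Allamigeon, X., Gaubert, S., and Vandame, N., *No Self-Concordant Barrier Interior Point Method Is Strongly Polynomial*, arXiv:2201.02186, 2022.

10. Monteiro, R. D. C., and Wright, S. J., *Local Convergence of Interior-Point Algorithms for Degenerate Monotone LCP*, Computational Optimization and Applications, Vol. 3, pp. 131–155, 1994.

11. Maratos, N., *Exact Penalty Function Algorithms for Finite Dimensional and Control Optimization Problems*, PhD Thesis, University of London, 1978.

12. Kojima, M., Mizuno, S., and Noma, T., *Limiting Behavior of Trajectories Generated by a Continuation Method for Monotone Complementarity Problems*, Mathematics of Operations Research, Vol. 15, pp. 662–675, 1990.

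13. Mizuno, S., Todd, M. J., and Ye, Y., *On Adaptive-Step Primal-Dual Interior-Point Algorithms for Linear Programming*, Mathematics of Operations Research, Vol. 18, pp. 964–981, 1993.
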